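# Large-deviation efficiency of subspace-based estimators: a sharp critical exponent for Gaussian data and a high-SNR loss for elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that see the data only through a sample subspace projector can attain the stochastic Cramér-Rao bound (CRB). This paper studies how far that efficiency extends to the worst-case probability of an error larger than a fixed tolerance. For Gaussian snapshots and the projector of the sample covariance matrix, we find the best exponential decay rate of this probability in the number of snapshots. It equals the rate achievable from all the data whenever the latter is at most an explicit critical value, and it is never less than half of it. Both the critical value and the factor one half are sharp at every signal-to-noise ratio (SNR). One source in the general non-circular model, with at least three sensors, already shows this, and there no rotation-equivariant projector does better. We then treat elliptical distributions at high SNR, for density generators bounded away from zero on bounded intervals and small tolerances. If $r$ is the least number of dimensions in which two signal subspaces differ, the projector of any $M$-estimate retains at most the fraction $\lceil r/2\rceil/r$ of the optimal decay order in the SNR, up to terms independent of the number of snapshots. A distribution-free projector attains this fraction.

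**Keywords:** Subspace-based algorithm; error exponent; subspace swap; principal angles; elliptical distributions; non-circular sources

## 1. Introduction

In many noisy linear mixtures, the parameter of interest is determined by the column space of the mixing matrix. Subspace-based algorithms exploit this by reducing the data to a covariance estimate, and that estimate to an orthogonal projector. Abeida and Delmas showed that the reduction need not increase the asymptotic variance. The asymptotically minimum variance (AMV) bound of the projector equals the stochastic CRB for Gaussian data [2]. The same holds for elliptical data if the maximum likelihood $M$-estimate of the covariance is used [1, Result 3].

These results describe errors of order $K^{-1/2}$, where $K$ is the number of snapshots. Larger errors have been studied through subspace swaps [3], the breakdown of particular algorithms [4] and subspace leakage [5]. Equivariance has been used to bound the mean square error of subspace estimates [6]. General theories of large-deviation efficiency are given in [7,8], and the Chernoff bound for deciding between two subspaces from all the data is known from unitary space-time modulation [9]. To our knowledge, the best error exponent achievable from the projector has not been determined.

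We determine it for Gaussian data and find a phase transition. The projector is exactly efficient up to a critical exponent, which at high SNR corresponds to an error probability of about $4^{-K}$ for circular data. Beyond that exponent it can lose up to one half. For elliptical data at high SNR, we prove a corresponding loss that no choice of $M$-estimate avoids. The reason is that a projector does not indicate which of its directions are reliable, so swapping half of the directions that distinguish two parameter values makes them ambiguous. This parallels decoding up to half the minimum distance in subspace codes [10].

Section 2 gives the model, and Section 3 states the problem and reviews principal angles. Section 4 contains the results, which are proved in the Appendix. Section 5 illustrates them and Section 6 concludes.

Throughout, $^+$ is the transpose in the real case and the conjugate transpose in the complex case, and "unitary" means orthogonal in the real case. The determinant is $|\cdot|$, and $\|\cdot\|$ is the Euclidean or operator norm. For a subspace $\mathcal A$, $Q_{\mathcal A}$ is the orthogonal projector onto it and $\Pi_{\mathcal A}=I-Q_{\mathcal A}$. Eigenvalues and angles are listed in decreasing order.

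## 2. Data model and projector-based estimation

### 2.1. Parametric model

The snapshots $Y=(y_1,\dots,y_K)$ are independent vectors of $\mathbb F^n$ with density

$$|\Sigma|^{-b}g(y^+\Sigma^{-1}y),\qquad \Sigma=A(\theta)R_xA^+(\theta)+\sigma^2I. \tag{1}$$

Here $b=1/2$ if $\mathbb F=\mathbb R$ and $b=1$ if $\mathbb F=\mathbb C$. Gaussian data correspond to $g(t)\propto e^{-bt}$.

The parameter $\theta$ ranges over a compact set $\Theta\subset\mathbb R^L$. The $n\times P$ matrix $A(\theta)$ is continuous and has rank $P<n$, and its column space $\mathcal A_\theta$ determines $\theta$.

Non-circular data from $N$ sensors are covered by stacking real and imaginary parts, so that $\mathbb F=\mathbb R$ and $n=2N$. The real projector is then equivalent to the extended projector of [1]. In the general non-circular model [1, Eq. (12)], $\mathcal A_\theta$ is a complex subspace of $\mathbb C^N$ regarded as a real subspace.

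The SNR is measured by a number $\rho>1$. For a $P$-dimensional subspace $\mathcal A$, let $\mathcal S(\mathcal A)$ be the set of matrices $\Sigma=M+\sigma^2I$ such that $M\ge0$ has range $\mathcal A$, $\sigma^2>0$ and $\lambda_P(\Sigma)\ge\rho\sigma^2$. This set contains

$$\Sigma_{\mathcal A}=\rho Q_{\mathcal A}+\Pi_{\mathcal A}.$$

### 2.2. Projector-based estimation

As in [1, Eq. (14)], we consider mappings

$$Y\longmapsto \widehat{\mathcal C}(Y)\longmapsto\widehat\theta\in\mathbb R^L, \tag{2}$$

where $\widehat{\mathcal C}$ is a $P$-dimensional subspace, or equivalently its projector. The second mapping is only required to be measurable, and may depend on $K$, $\rho$ and $g$.

We call $\widehat{\mathcal C}$ *equivariant* if it is measurable and $\widehat{\mathcal C}(VY)=V\widehat{\mathcal C}(Y)$ for every unitary $V$. Examples are the principal subspaces of the sample covariance matrix (SCM) $\widehat S$, of the normalized SCM and of $M$-estimates.

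A positive definite scatter estimate is *affine equivariant* if $\widehat\Sigma(GY)$ is proportional to $G\widehat\Sigma(Y)G^+$ for every invertible $G$. All the $M$-estimates of [1], including Tyler's, have this property.

The class (2) contains MUSIC and the AMV estimator with a given weighting matrix. It does not contain methods whose weights are computed from the sample eigenvalues [11]. Section 4.4 considers the information in those eigenvalues.

## 3. Problem formulation and brief review of principal angles

### 3.1. Problem formulation

Fix a tolerance $\delta>0$ such that

$$\mathcal D=\{(\theta,\theta')\in\Theta^2:\|\theta-\theta'\|_\infty>2\delta\}$$

is not empty. The risk of an estimator is

$$\sup_{\theta\in\Theta}\ \sup_{\Sigma\in\mathcal S(\mathcal A_\theta)}\Pr(\|\widehat\theta-\theta\|_\infty>\delta).$$

Let $p_K$ be its infimum over all estimators, and $p_K(\widehat{\mathcal C})$ its infimum over those of the form (2). The problem is to compare their rates of decay.

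For a pair in $\mathcal D$, every estimator induces a test whose two error probabilities are at most its risk. All our lower bounds come from testing $\Sigma_{\mathcal A_\theta}$ against $\Sigma_{\mathcal A_{\theta'}}$. They are therefore not caused by unknown nuisance parameters.

### 3.2. Brief review of principal angles

Let $\angle(\mathcal A,\mathcal C)\in[0,\pi/2]^P$ be the vector of principal angles between two $P$-dimensional subspaces. The space $\mathbb F^n$ is the orthogonal sum of $\mathcal A\cap\mathcal C$, of $\mathcal A^\perp\cap\mathcal C^\perp$, and of one plane for each nonzero angle. That plane contains a line of $\mathcal A$ and a line of $\mathcal C$ making the given angle. Two pairs of subspaces with the same dimensions and principal angles differ by a unitary map. We use the following theorem of Qiu, Zhang and Li [12].

**Theorem 1.** *If $\Phi$ is a norm on $\mathbb R^P$ invariant under permutations and sign changes, then $\Phi(\angle(\cdot,\cdot))$ is a metric on the $P$-dimensional subspaces of $\mathbb F^n$.*

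We also need a counting inequality. If $\alpha=\angle(\mathcal A,\mathcal C)$, $\beta=\angle(\mathcal A',\mathcal C)$ and $\phi=\angle(\mathcal A,\mathcal A')$, then for $0\le t\le\pi/4$,

$$\#\{i:\phi_i>2t\}\le\#\{i:\alpha_i>t\}+\#\{i:\beta_i>t\}. \tag{3}$$

Indeed, $\mathcal C$ has a subspace, of codimension at most the right-hand side, whose vectors lie within angle $t$ of both $\mathcal A$ and $\mathcal A'$. Its projection onto $\mathcal A$ has the same dimension and lies within angle $2t$ of $\mathcal A'$. The Courant-Fischer theorem then gives (3).

## 4. Large-deviation efficiency of projector-based estimators

### 4.1. Error exponents for Gaussian data

Define

$$\gamma=\frac{(\rho-1)^2}{4\rho},\qquad f(x)=\log\left[1+\gamma\sin^2\left(2\min(|x|,\pi/4)\right)\right],\qquad F(x)=\sum_{i=1}^Pf(x_i).$$

**Result 1.** *For Gaussian data and the principal subspace $\widehat{\mathcal C}_{\rm SCM}$ of the SCM, as $K\to\infty$,*

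$$p_K=e^{-KE+o(K)},\qquad p_K(\widehat{\mathcal C}_{\rm SCM})=e^{-KE_\Pi+o(K)},$$

*where*

$$E=b\inf_{\mathcal D}F\left(\tfrac12\angle(\mathcal A_\theta,\mathcal A_{\theta'})\right), \tag{4}$$

$$E_\Pi=b\inf_{\mathcal D}\ \min_{\dim\mathcal C=P}\ \max\left\{F(\angle(\mathcal A_\theta,\mathcal C)),\,F(\angle(\mathcal A_{\theta'},\mathcal C))\right\}. \tag{5}$$

For one pair with angles $\phi$, the quantity in (4) is $b\sum_i\log(1+\gamma\sin^2\phi_i)$, the Chernoff exponent of [9]. For a smooth model and a small difference $\Delta=\theta'-\theta$, it equals

$$\tfrac18\Delta^T\mathrm{CRB}^{-1}\Delta+o(\|\Delta\|^2),$$

with the CRB of [1, Eq. (45)] evaluated at $\Sigma_{\mathcal A_\theta}$. The equality $E_\Pi=E$ is thus the large-deviation counterpart of [1, Result 3].

### 4.2. Critical exponent

**Result 2.** *Let*

$$E_c=2b\log\frac{2+2\gamma}{2+\gamma}. \tag{6}$$

*For every model of Section 2.1, every $\delta$ and every $\rho>1$, the Gaussian exponents satisfy*

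$$\max\{E/2,\ \min(E,E_c)\}\le E_\Pi\le E. \tag{7}$$

*In particular, $E_\Pi=E$ whenever $E\le E_c$. If $P=1$, then $E_\Pi=E$ without restriction.*

The critical exponent depends neither on the dimensions nor on the parametrization. As $\rho$ grows, it increases to $\log4$ for circular data and to $\log2$ for real or non-circular data.

### 4.3. Sharpness

Call a model *isoclinic* if $P=2$ and the two principal angles between $\mathcal A_\theta$ and $\mathcal A_{\theta'}$ are always equal. The general non-circular model with one source and steering vector $a(\theta)$ is isoclinic. The cosine of the common angle is

$$\frac{|a^+(\theta)a(\theta')|}{\|a(\theta)\|\,\|a(\theta')\|}.$$

An example over either field is the span of $e_1\cos\theta+e_3\sin\theta$ and $e_2\cos\theta+e_4\sin\theta$, with $\Theta\subset[0,\pi/2]$.

**Result 3.** *Consider Gaussian data and an isoclinic model, and let $\phi$ be the infimum of the common angle over $\mathcal D$. Then $E=2b\log(1+\gamma\sin^2\phi)$ and*

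$$E_\Pi=\begin{cases}E,&\phi\le\phi_c,\\ b\log[(1+\gamma)\sin^22\phi],&\phi_c\le\phi\le\pi/4,\\ b\log(1+\gamma),&\pi/4\le\phi\le\pi/2,\end{cases} \tag{8}$$

*where $\sin^2\phi_c=1/(2+\gamma)$. In particular, $E_\Pi<E$ if and only if $E>E_c$.*

*If $n\ge6$, every sequence of equivariant subspace estimates satisfies $p_K(\widehat{\mathcal C})\ge e^{-KE_\Pi-o(K)}$.*

The ratio $E_\Pi/E$ equals $1/2$ at $\phi=\pi/2$ for every SNR. It also tends to $1/2$ as $\rho\to\infty$ for every fixed $\phi$. Hence neither constant in (7) can be improved, even if the SCM projector is replaced by another equivariant one.

For one source, the matrices $\Sigma_{\mathcal A_\theta}$ used in the lower bound describe a circular source. In the circular model the conventional projector has $P=1$ and attains the same $E$. Using the extended projector on a circular source can therefore halve the error exponent.

### 4.4. Role of the eigenvalues

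The gap $E-E_\Pi$ in Result 3 grows like $b\log\rho$. Retaining the signal eigenvalues keeps the gap bounded in $\rho$.

**Result 4.** *For Gaussian data, some estimator based only on the best rank-$P$ approximation of the SCM has risk at most $e^{-KE'+o(K)}$, where $E'=E-b(n-P)\log2$.*

### 4.5. Elliptical data at high SNR

Now fix $K$ and let $\rho\to\infty$. Put

$$r=\min_{\theta\ne\theta'}\left[P-\dim(\mathcal A_\theta\cap\mathcal A_{\theta'})\right],\qquad s=\lceil r/2\rceil.$$

**Result 5.** *Suppose that $g$ is bounded away from zero on bounded intervals, that $K>2n$, and that $\delta$ is small enough for a pair in $\mathcal D$ to attain $r$. The following bounds hold for large $\rho$, with constants $c,C>0$ independent of $\rho$.*

*(i) With all the data,*

$$c\rho^{-brK}\le p_K\le C\rho^{-br(K-2n)}.$$

*(ii) The principal subspace of any fixed affine equivariant scatter estimate satisfies*

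$$p_K(\widehat{\mathcal C})\ge c\rho^{-bsK-n^2/2}.$$

*If $n\ge2P$, this holds for every equivariant $\widehat{\mathcal C}$, even one that depends on $\rho$ and $g$.*

*(iii) There is an equivariant $\widehat{\mathcal C}$, depending on $\rho$ but not on $g$ or $A(\cdot)$, such that*

$$p_K(\widehat{\mathcal C})\le C\rho^{-bs(K-2n)}.$$

For large $K$, the decay order per snapshot is thus $br$ with all the data and at most $b\lceil r/2\rceil$ with the projectors in (ii). These include the maximum likelihood projector of [1]. In the general non-circular model $r$ is even, so at least half of the order is lost, whatever the number of sources.

The estimate in (iii) approximately minimizes Tyler's criterion [13] under a low-rank constraint, an approach also used in [14].

## 5. Numerical illustrations

Table 1 evaluates Result 3 for one source in the non-circular model with $\gamma=100$, that is, $\rho\approx402$. This is about 18 dB per sensor for a circular source and six sensors. The transition occurs at $\phi_c\approx5.7^\circ$, where $E_c\approx0.683$.

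**Table 1.** Error exponents in nats per snapshot.

| $\phi$ | $5^\circ$ | $10^\circ$ | $20^\circ$ | $45^\circ$ | $90^\circ$ |
|---|---|---|---|---|---|
| $E$ | 0.565 | 1.390 | 2.541 | 3.932 | 4.615 |
| $E_\Pi$ | 0.565 | 1.235 | 1.866 | 2.308 | 2.308 |
| $E_\Pi/E$ | 1 | 0.89 | 0.73 | 0.59 | 0.50 |

Below $\phi_c$, the minimum in (5) is attained by the plane that bisects both angles. Above $\phi_c$, it is attained by a plane with one direction nearer to each candidate. Beyond $45^\circ$, a single swap suffices and further separation gives no benefit.

## 6. Conclusion

For Gaussian data, the efficiency of the SCM projector extends to error exponents up to $E_c$, and in general no further. At least half of the optimal exponent is always retained. For elliptical data at high SNR, under the assumptions of Result 5, the projectors of $M$-estimates retain at most the fraction $\lceil r/2\rceil/r$ of the optimal decay order per snapshot for large $K$.

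We have not determined the finite-SNR exponents for non-Gaussian generators. Nor have we shown that the SCM projector is the best equivariant one at finite SNR outside the setting of Result 3.

## Appendix A

Write

$$D(S,\Sigma)=b\left[\operatorname{tr}(\Sigma^{-1}S)-\log|\Sigma^{-1}S|-n\right].$$

For $T,S>0$ we have $\operatorname{tr}(TS)-\log|TS|\ge n$. Therefore

$$\operatorname{tr}(TS)\le\operatorname{tr}(\Sigma^{-1}S)\ \Longrightarrow\ D(S,\Sigma)\ge b\log|T\Sigma|. \tag{9}$$

Let $\mathcal K(\mathcal C)$ be the set of positive definite matrices that commute with $Q_{\mathcal C}$ and whose eigenvalues on $\mathcal C$ are at least those on $\mathcal C^\perp$.

**Lemma 1.** *(a) The minimum of $D(S,\Sigma)$ over $S\in\mathcal K(\mathcal C)$ and $\Sigma\in\mathcal S(\mathcal A)$ is $bF(\angle(\mathcal A,\mathcal C))$. It is attained with $\Sigma=\Sigma_{\mathcal A}$.*

*(b) The minimum of $\max\{D(S,\Sigma),D(S,\Sigma')\}$ over $S>0$, $\Sigma\in\mathcal S(\mathcal A)$ and $\Sigma'\in\mathcal S(\mathcal A')$ is $bF(\frac12\angle(\mathcal A,\mathcal A'))$. It is attained with $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal A'}$.*

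*Proof.* (a) In the plane of a principal angle $\alpha$, choose unit vectors $u\in\mathcal C$ and $u'\in\mathcal C^\perp$. The corresponding diagonal entries of $\Sigma_{\mathcal A}^{-1}$ are

$$d(\alpha)=\sin^2\alpha+\rho^{-1}\cos^2\alpha\quad\text{and}\quad 1+\rho^{-1}-d(\alpha).$$

Let $T$ be diagonal in these vectors, with the same entries evaluated at $\bar\alpha=\min(\alpha,\pi/4)$. Let $T$ equal $\rho^{-1}I$ on $\mathcal A\cap\mathcal C$ and $I$ on $\mathcal A^\perp\cap\mathcal C^\perp$. For $S\in\mathcal K(\mathcal C)$,

$$\operatorname{tr}[(\Sigma_{\mathcal A}^{-1}-T)S]=\sum_{\rm planes}[d(\alpha)-d(\bar\alpha)]\,(u^+Su-u'^+Su')\ge0.$$

Each plane contributes the factor $1+\gamma\sin^22\bar\alpha$ to $|T\Sigma_{\mathcal A}|$, so (9) gives the bound for $\Sigma_{\mathcal A}$.

The entries of $T$ are at most $(1+\rho^{-1})/2$ on $\mathcal C$ and at least this value on $\mathcal C^\perp$. Hence $S_*=T^{-1}$ belongs to $\mathcal K(\mathcal C)$. It attains the bound and satisfies

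$$S_*\le\rho I,\qquad \operatorname{tr}(\Sigma_{\mathcal A}^{-1}S_*)=n.$$

For general $\Sigma$ we use geodesic convexity (see, e.g., [16]). Write $\Sigma=\Sigma_{\mathcal A}e^{H+hI}$, where $H\ge0$ has range in $\mathcal A$ and $h\in\mathbb R$. For $0\le t\le1$, put

$$\Sigma_t=\Sigma_{\mathcal A}e^{t(H+hI)},\qquad S_t=S_*^{1/2}(S_*^{-1/2}SS_*^{-1/2})^tS_*^{1/2}.$$

The weighted geometric mean is monotone in both arguments. Applying this to each block shows that $S_t\in\mathcal K(\mathcal C)$.

The function $D(S_t,\Sigma_t)$ is convex in $t$, because its trace term is a nonnegative combination of exponentials and its determinant term is affine. Its derivative at $0$ has two parts. The part due to $S_t$ is nonnegative by optimality of $S_*$. The part due to $\Sigma_t$ is

$$b\operatorname{tr}[H(I-S_*/\rho)]\ge0.$$

Thus $D(S,\Sigma)\ge D(S_*,\Sigma_{\mathcal A})$.

(b) Let $\mathcal C$ bisect every principal angle. Then the matrix $T$ of (a) equals $(\Sigma_{\mathcal A}^{-1}+\Sigma_{\mathcal A'}^{-1})/2$ for both subspaces. Consequently $S_*$ minimizes $D(S,\Sigma_{\mathcal A})+D(S,\Sigma_{\mathcal A'})$ over all $S>0$, and both terms have the stated value. The same convexity argument, applied to this sum, covers general $\Sigma$ and $\Sigma'$. □

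**Proof of Result 1.** For $K\ge n$, the Wishart density of $\widehat S$ [15] is

$$c_K|S|^{-b(n-1)-1}e^{-KD(S,\Sigma)},$$

where $c_K$ does not depend on $\Sigma$. The normalizing integral $1/c_K$ decreases in $K$, and $D$ is arbitrarily small near $S=\Sigma$. Hence $c_K=e^{o(K)}$. Uniformly in $\Sigma$, it follows that

$$\Pr(D(\widehat S,\Sigma)\ge E')\le(c_K/c_n)e^{-(K-n)E'}=e^{-KE'+o(K)}. \tag{10}$$

*Achievability.* Given the value of a statistic of $\widehat S$, call $\theta$ *plausible at level $E'$* if $D(S,\Sigma)<E'$ for some $S$ giving that value and some $\Sigma\in\mathcal S(\mathcal A_\theta)$.

Suppose that no pair in $\mathcal D$ can be plausible together. Estimate $\theta$ by the centre of the smallest coordinate box containing the plausible values, and arbitrarily if there are none. The error is at most $\delta$ whenever the true value is plausible, so (10) bounds the risk. For the statistics used here the plausibility relation is $\sigma$-compact, which makes this estimator measurable.

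By Lemma 1, we may take $E'=E$ for $\widehat S$ and $E'=E_\Pi$ for $\widehat{\mathcal C}_{\rm SCM}$.

*Converse.* Fix a pair in $\mathcal D$, with subspaces $\mathcal A_1,\mathcal A_2$ and angles $\phi$, and let $\eta>0$. On a fixed neighbourhood of the matrix $S_*$ of Lemma 1(b), both Wishart densities exceed $e^{-K(bF(\phi/2)+\eta)-o(K)}$. Since $\widehat S$ is sufficient, this proves the converse for (4).

For (5), fix $\mathcal C$ and put $e=b\max_jF(\angle(\mathcal A_j,\mathcal C))$. With respect to Lebesgue and Haar measure, the eigenvalues $\Lambda$ and eigenvectors $V$ of $\widehat S$ (with uniformly random phases) have density

$$c_Kw(\Lambda)e^{-KD(V\Lambda V^+,\Sigma)}.$$

Here $w$ is independent of $K$, continuous, and positive on simple spectra.

By Lemma 1(a) and a small perturbation, there are simple spectra $\Lambda_j$ and unitary $V_j$, whose first $P$ columns span $\mathcal C$, such that $D(V_j\Lambda_jV_j^+,\Sigma_{\mathcal A_j})<e+\eta$. This inequality persists for $\Lambda$ near $\Lambda_j$ and $V=UV_j$ with $U$ near $I$.

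Under both hypotheses, the law of $\widehat{\mathcal C}_{\rm SCM}$ therefore dominates $e^{-K(e+\eta)-o(K)}$ times the law of $U\mathcal C$, where $U$ is uniform on a fixed neighbourhood of $I$. The error probabilities of any test sum to at least this factor. □

Put $v_c=E_c/(2b)$ and $\ell=\log(1+\gamma)$. Since $4(1+\gamma)<(2+\gamma)^2$, we have $2v_c<\ell$.

**Lemma 2.** *For $0<e<2v_c$, the set $\{x\in\mathbb R^P:F(x)\le e\}$ is convex.*

*Proof.* Where $F<2v_c$, every coordinate lies in $(-\pi/4,\pi/4)$, so $F$ is smooth there. We have $f'(0)=0$ and $f''(0)>0$. For $0<|x|<\pi/4$, differentiation gives

$$\frac{f''(x)}{f'(x)^2}=\chi(f(x)),\qquad \chi(v)=\frac12\left[\frac1{e^v-1}-\frac1{e^{\ell-v}-1}-1\right].$$

Both $\chi(v)$ and $v\chi(v)$ are strictly decreasing on $(0,\ell)$, and $\chi(v_c)=0$. Expanding in geometric series gives, for $0\le t<v_c$,

$$\chi(v_c-t)+\chi(v_c+t)=\sum_{m\ge1}\left(e^{-mv_c}-e^{-m(\ell-v_c)}\right)(\cosh mt-1)\ge0. \tag{11}$$

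We claim that

$$F(x)<2v_c,\quad d\ne0,\quad \sum_if'(x_i)d_i=0\ \Longrightarrow\ \sum_if''(x_i)d_i^2>0. \tag{12}$$

Let $v_i=f(x_i)$. The claim is immediate if every $v_i<v_c$. Otherwise, after relabelling, $v_1=v_c+t$ with $0\le t<v_c$, and $\bar v=\sum_{i>1}v_i<v_c-t$.

Since $f'(x_1)\ne0$, some $d_i$ with $i>1$ is nonzero, so

$$Z=\sum_{i>1}f''(x_i)d_i^2>0.$$

If $\bar v=0$, then $d_1=0$ and (12) follows. If $\bar v>0$, the Cauchy-Schwarz inequality and the monotonicity of $v\chi(v)$ give

$$(f'(x_1)d_1)^2\le Z\sum_{i>1,\ v_i>0}\frac1{\chi(v_i)}\le\frac Z{\chi(\bar v)}.$$

As $\chi(v_1)\le0$, the last sum in (12) is at least $Z[1+\chi(v_1)/\chi(\bar v)]$. This is positive because $\chi(\bar v)>\chi(v_c-t)\ge-\chi(v_1)$ by (11). The claim is proved.

Now suppose that $F(x),F(x')\le e$ but $F>e$ somewhere on $[x,x']$. By continuity, for some $\tau\in(0,1]$ the maximum of $F$ on $[\tau x,\tau x']$ lies in $(e,2v_c)$. At the endpoints $F\le e$, so this maximum is interior. That contradicts (12). □

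**Proof of Result 2.** Taking the bisecting subspace in (5) gives $E_\Pi\le E$.

For any pair and any $\mathcal C$, use the notation of (3). Integrating (3) against $f'(t)\,dt$ over $[0,\pi/4]$ gives

$$F(\phi/2)\le F(\alpha)+F(\beta).$$

Hence $E_\Pi\ge E/2$.

Next suppose that $e=\max\{F(\alpha),F(\beta)\}<2v_c$. By Lemma 2, the set $\{F\le e\}$ is the unit ball of a norm $\Phi$ invariant under permutations and sign changes. Theorem 1 gives $\Phi(\phi)\le2$, that is, $F(\phi/2)\le e$. Thus every value in the infimum (5) is either at least $E_c$ or at least $E$.

Finally, if $P=1$, then $\max(\alpha,\beta)\ge\phi/2$, so $E_\Pi\ge E$. □

Let $\mathcal U_\varepsilon$ be the set of unitary $U$ with $\|U-I\|\le\varepsilon$, and let $m_\varepsilon$ be its Haar probability. For $\varepsilon\le1$ we have $m_\varepsilon\ge c\varepsilon^{n^2}$.

**Lemma 3.** *Let $\widehat{\mathcal C}$ be equivariant, let $p_1,p_2$ be densities of $Y$, and let $q\ge0$ be measurable. Suppose that whenever $q(Y)>0$ there are unitary $V_1,V_2$ with*

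$$V_1\widehat{\mathcal C}(Y)=V_2\widehat{\mathcal C}(Y),\qquad p_j(UV_jY)\ge q(Y)\quad(U\in\mathcal U_\varepsilon,\ j=1,2).$$

*Then the error probabilities of any test based on $\widehat{\mathcal C}$ sum to at least $m_\varepsilon\int q$.*

*Proof.* Let $\varphi_j(\mathcal C)$ be the probability of rejecting hypothesis $j$, so that $\varphi_1+\varphi_2=1$. By invariance of Lebesgue measure, the sum of the errors is

$$\int\sum_{j=1}^2\int\varphi_j(V\widehat{\mathcal C}(Y))\,p_j(VY)\,dV\,dY.$$

For fixed $Y$, substitute $V=UV_j$ in the $j$th Haar integral and restrict $U$ to $\mathcal U_\varepsilon$. The two integrals then sum to at least $m_\varepsilon q(Y)$. □

**Proof of Result 3.** The expressions in the statement are continuous and nondecreasing in $\phi$. It therefore suffices to treat one pair $\mathcal A_1,\mathcal A_2$ with angles $(\phi,\phi)$.

*The formula.* By Theorem 1 with the $\ell^1$ norm, the angles between any plane and one of $\mathcal A_1,\mathcal A_2$ sum to at least $\phi$. Conversely, if $a_1+a_2=\phi$ with $a_i\ge0$, rotating the two principal lines of $\mathcal A_1$ towards $\mathcal A_2$ by $a_1$ and $a_2$ gives a plane with angles $\{a_1,a_2\}$ to both. The value of (5) is therefore

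$$e(\phi)=b\min_{a_1+a_2=\phi,\ a_i\ge0}[f(a_1)+f(a_2)].$$

For $\phi\le\pi/4$, put $z=\cos2(a_1-a_2)\in[\cos2\phi,1]$. Then

$$e^{f(a_1)+f(a_2)}=\left[\tfrac\gamma2z-\left(1+\tfrac\gamma2\right)\cos2\phi\right]^2+(1+\gamma)\sin^22\phi.$$

The minimum is at $z=1$ if $\phi\le\phi_c$. Otherwise the square vanishes at an admissible $z<1$, and the minimum is strictly smaller than the value at $z=1$.

For $\phi\ge\pi/4$, monotonicity gives $e(\phi)\ge e(\pi/4)=b\ell$, and $(a_1,a_2)=(\phi,0)$ attains this value. This proves (8) and the strict inequality for $\phi>\phi_c$. At $\phi=\phi_c$ we have $E=E_c$.

*Equivariant estimates, step 1.* We construct $S_*>0$ with the following property. For every plane $\mathcal C$, some plane $\mathcal A$ satisfies

$$D(S_*,\Sigma_{\mathcal A})=e(\phi),\qquad \alpha_1+\alpha_2\ge\phi,\quad\text{where }\alpha=\angle(\mathcal A,\mathcal C). \tag{13}$$

If $\phi\le\pi/4$, choose planes $\mathcal C_0,\mathcal A'$ at the minimizing angles $a_1,a_2$, and take $S_*$ from Lemma 1(a). The reflection $2Q_{\mathcal C_0}-I$ commutes with $S_*$ and sends $\mathcal A'$ to a plane $\mathcal A''$ at angles $2a_1,2a_2$ from it. By Theorem 1, one of $\mathcal A',\mathcal A''$ satisfies (13).

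If $\phi>\pi/4$, take

$$S_*=\operatorname{diag}(\rho,\mu,\mu,1,\dots,1),\qquad \mu=\frac{2\rho}{\rho+1}.$$

Every $\mathcal A=\operatorname{span}(e_1,v)$ with $0\ne v\in\operatorname{span}(e_2,e_3)$ has $D(S_*,\Sigma_{\mathcal A})=b\ell$. The determinant of the inner products of $(e_1,v)$ with a basis of $\mathcal C$ is linear in $v$, so it vanishes for some $v\ne0$. For that $v$, $\alpha_1=\pi/2$.

*Step 2.* Given (13), we find unitary $V_j$ with $V_j\mathcal A=\mathcal A_j$ and $V_1\mathcal C=V_2\mathcal C$.

Write an orthonormal basis of $\mathcal A$ as $u_i\cos\alpha_i+u_i'\sin\alpha_i$, with orthonormal $u_i\in\mathcal C$ and $u_i'\in\mathcal C^\perp$. For $|\tau|\le1$, put

$$R_\tau=\begin{pmatrix}\cos\omega&-\tau\sin\omega\\ \tau\sin\omega&\cos\omega\end{pmatrix}.$$

This matrix is a contraction, so it is a corner of a $4\times4$ unitary matrix. Since $\dim\mathcal C^\perp\ge4$, there is a unitary $V$ that acts as $R_1$ on $\mathcal C$ and has compression $R_\tau$ on $\operatorname{span}(u_1',u_2')$.

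The matrix of inner products between the bases of $\mathcal A$ and $V\mathcal A$ is $R_\kappa$, where

$$\kappa=\cos\alpha_1\cos\alpha_2+\tau\sin\alpha_1\sin\alpha_2.$$

Both of its singular values equal $(\cos^2\omega+\kappa^2\sin^2\omega)^{1/2}$. Since $\alpha_1+\alpha_2\ge\phi$, some $\tau\in[-1,0]$ gives $0\le\kappa\le\cos\phi$. A suitable $\omega$ then makes both singular values equal to $\cos\phi$.

Some unitary $V_1$ therefore maps $(\mathcal A,V\mathcal A)$ to $(\mathcal A_1,\mathcal A_2)$. Take $V_2=V_1V$.

*Step 3.* Let $p_\Sigma$ be the Gaussian density of $Y$. Then

$$\frac{p_\Sigma(Y)}{p_{S_*}(Y)}=e^{-K[D(\widehat S,\Sigma)-D(\widehat S,S_*)]}\ge e^{-KD(\widehat S,\Sigma)}.$$

Apply steps 1 and 2 to $\mathcal C=\widehat{\mathcal C}(Y)$, and fix $\eta>0$. By uniform continuity of $D$ on compact sets, there is an $\varepsilon>0$, independent of $K$ and $Y$, for which Lemma 3 applies with $p_j=p_{\Sigma_{\mathcal A_j}}$ and

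$$q(Y)=e^{-K(e(\phi)+\eta)}\,p_{S_*}(Y)\,\mathbf 1\{\|\widehat S-S_*\|\le\varepsilon\}.$$

The law of large numbers gives $\int q=(1-o(1))e^{-K(e(\phi)+\eta)}$. Letting $\eta\to0$ completes the proof. □

**Proof of Result 4.** Fix a pair in $\mathcal D$, with noise projectors $\Pi,\Pi'$ and angles $\phi$. Let $S_P$ be the observed rank-$P$ approximation, and label the pair so that $\operatorname{tr}(\Pi'S_P)\le\operatorname{tr}(\Pi S_P)$.

For every $S$ with this approximation, $\operatorname{tr}(S-S_P)$ is the sum of the $n-P$ smallest eigenvalues of $S$, which is at most $\operatorname{tr}(\Pi S)$. Hence

$$\operatorname{tr}(\Pi'S)\le\operatorname{tr}(\Pi S_P)+\operatorname{tr}(S-S_P)\le2\operatorname{tr}(\Pi S).$$

Let $\Sigma\in\mathcal S(\mathcal A_\theta)$, and rescale $S$ and $\Sigma$ together so that $\sigma^2=1$. Then (9) applies with

$$T=\Sigma^{-1}+\tfrac14(\Pi'-2\Pi)=(\Sigma+\Pi)^{-1}+\tfrac14\Pi'.$$

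Since $\Sigma+\Pi\ge\rho(I-\Pi)$ and $\rho/4\ge\gamma$,

$$|T\Sigma|=2^{P-n}\left|I+\tfrac14\Pi'(\Sigma+\Pi)\Pi'\right|\ge2^{P-n}\prod_i(1+\gamma\sin^2\phi_i).$$

Thus $D(S,\Sigma)\ge E'$, and the pair cannot be plausible together at level $E'$. The achievability argument of Result 1 applies. □

**Proof of Result 5.** Constants may depend on everything fixed in the statement, but not on $\rho$.

*Lower bounds.* Let $\mathcal A_1,\mathcal A_2$ come from a pair in $\mathcal D$ attaining $r$, and let $p_j$ be the density of $Y$ under $\Sigma_{\mathcal A_j}$. If all snapshots have norm $O(\sqrt\rho)$ and distance $O(1)$ from $\mathcal A_j$, the assumption on $g$ gives

$$p_j(UY)\ge c\rho^{-bPK}\qquad\text{for all }U\in\mathcal U_{\rho^{-1/2}}. \tag{14}$$

For a subspace $\mathcal B$, the set

$$\mathcal Y(\mathcal B)=\{Y:\|Q_{\mathcal B}y_k\|\le\sqrt\rho,\ \|\Pi_{\mathcal B}y_k\|\le1\text{ for all }k\}$$

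has volume $c\rho^{bK\dim\mathcal B}$. Taking $\mathcal B=\mathcal A_1\cap\mathcal A_2$ gives $\int\min(p_1,p_2)\ge c\rho^{-brK}$. This is the lower bound in (i).

For (ii), form $\mathcal B_j\subset\mathcal A_j$ by adding $r-s$ principal vectors of $\mathcal A_j$ to $\mathcal A_1\cap\mathcal A_2$. Use disjoint sets of principal planes for $j=1,2$, which is possible because $2(r-s)\le r$. Each $\mathcal B_j$ has dimension $P-s$, and their sum has dimension $P+r-2s\le P$. Both are thus spanned by subsets of one orthonormal family $u_1,\dots,u_P$. Fix any subspace $\mathcal B$ of dimension $P-s$.

Suppose first that $n\ge2P$, and let $Y\in\mathcal Y(\mathcal B)$. Assign an angle $\alpha_i$ to each $u_i$ so that each of the two subsets carries the list of principal angles between $\mathcal B$ and $\widehat{\mathcal C}(Y)$. Choose further orthonormal vectors $u_1',\dots,u_P'$, and let $\mathcal C_*$ be spanned by the vectors $u_i\cos\alpha_i+u_i'\sin\alpha_i$.

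There are unitary $V_j$ mapping $(\mathcal B,\widehat{\mathcal C}(Y))$ to $(\mathcal B_j,\mathcal C_*)$, because these pairs have the same angles. By (14), Lemma 3 applies with $\varepsilon=\rho^{-1/2}$ and $q=c\rho^{-bPK}\mathbf 1_{\mathcal Y(\mathcal B)}$. This gives (ii).

Now let $\widehat\Sigma$ be affine equivariant, with no restriction on $n$. Choose a set of positive measure of samples $Z$, with columns of norm at most one, on which the condition number of $\widehat\Sigma(Z)$ is at most some $\kappa$. Put $\Sigma_{\mathcal B}=\rho Q_{\mathcal B}+\Pi_{\mathcal B}$. The samples $Y=\Sigma_{\mathcal B}^{1/2}Z$ fill a subset of $\mathcal Y(\mathcal B)$ of volume $c\rho^{bK(P-s)}$, on which, up to a scalar,

$$\Sigma_{\mathcal B}\le\widehat\Sigma(Y)\le\kappa\Sigma_{\mathcal B}.$$

Every unit vector $v\perp\widehat{\mathcal C}(Y)$ then satisfies

$$\rho\|Q_{\mathcal B}v\|^2\le v^+\widehat\Sigma(Y)v\le\lambda_{P+1}(\widehat\Sigma(Y))\le\kappa.$$

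For $\rho>\kappa$, the projection $\mathcal B'$ of $\mathcal B$ onto $\widehat{\mathcal C}(Y)$ therefore has dimension $P-s$, and each snapshot lies within $1+\sqrt\kappa$ of it. Choose $V_j$ mapping $(\mathcal B',\widehat{\mathcal C}(Y))$ to $(\mathcal B_j,\operatorname{span}(u_1,\dots,u_P))$. Lemma 3 and (14) again give (ii).

*Upper bounds.* Consider Tyler's criterion

$$\mathcal T(\Sigma')=\prod_{k=1}^K|\Sigma'|^{1/n}y_k^+\Sigma'^{-1}y_k.$$

Let $\Sigma$ be the true scatter matrix, and let $B$ be $\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$ scaled to determinant one. Then

$$\mathcal T(\Sigma')/\mathcal T(\Sigma)=\prod_kz_k^+Bz_k,$$

where the $z_k$ are independent and uniform on the unit sphere, whatever $g$ is. Let $x_1\ge\dots\ge x_n$ be the logarithms of the eigenvalues of $B$, and put

$$J(B)=\sum_{i\le n/2}(x_i-x_{n+1-i}).$$

Take weights $w_i=2/n$ for $i\le n/2$, weight $1/n$ for the middle index if $n$ is odd, and zero otherwise. They sum to one, and $\sum_iw_ix_i=J/n$. In the eigenbasis of $B$,

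$$z^+Bz\ge\max_ie^{x_i}|z_i|^2\ge e^{J/n}\prod_i|z_i|^{2w_i}.$$

The vector $(|z_i|^2)_i$ is Dirichlet$(b,\dots,b)$, so the last product has finite negative moments of every order $t<bn/2$. Markov's inequality with $t=bn(K-1)/(2K)$ gives

$$\Pr\Big(\prod_kz_k^+Bz_k\le2e^K\Big)\le Ce^{-b(K-1)J(B)/2}. \tag{15}$$

In the coordinates $x$, the invariant measure on positive definite matrices of determinant one has density proportional to

$$\prod_{i<j}\sinh^{2b}\frac{x_i-x_j}2\le e^{b(n-1)J}.$$

Suppose that some $B$ has $J(B)\ge m$ and $\prod_kz_k^+Bz_k\le2$. Then every $B'$ of determinant one with $e^{-1}B\le B'\le eB$ satisfies the event in (15) and has $J(B')\ge m-n$. These matrices have a fixed positive invariant volume. Integrating (15), and using $J\ge\max_i|x_i|$, we obtain

$$\Pr\Big(\exists B:\ J(B)\ge m,\ \prod_kz_k^+Bz_k\le2\Big)\le C\int_{J\ge m-n}e^{-b(K-2n+1)J/2}\,dx\le C'e^{-b(K-2n)m/2}. \tag{16}$$

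In particular, $\inf\mathcal T>0$ almost surely.

Let $\Sigma\in\mathcal S(\mathcal A)$ and $\Sigma'\in\mathcal S(\mathcal A')$, and suppose that the $j$th angle between $\mathcal A$ and $\mathcal A'$ is at least $\eta>0$. Scale both noise powers to one, which leaves $J$ unchanged. Since $\Sigma'^{-1}\ge\Pi_{\mathcal A'}$ and $\Sigma\ge\rho Q_{\mathcal A}$,

$$\lambda_j(\Sigma'^{-1}\Sigma)\ge\rho\sin^2\eta.$$

The same bound holds with the two matrices exchanged. Hence $J(B)\ge2j\log(\rho\sin^2\eta)$. By (16), the probability that any such $\Sigma'$ has $\mathcal T(\Sigma')\le2\mathcal T(\Sigma)$ is at most

$$C\rho^{-bj(K-2n)}, \tag{17}$$

uniformly in $\Sigma$.

By compactness, the $r$th angle between $\mathcal A_\theta$ and $\mathcal A_{\theta'}$ is at least some $\phi_0>0$ whenever $\|\theta-\theta'\|_\infty\ge\delta$.

For (i), minimize $\mathcal T$ to within a factor two over $\bigcup_\theta\mathcal S(\mathcal A_\theta)$ and report the corresponding $\theta$. Taking the first suitable member of a countable dense subset makes the choice measurable. The bound is (17) with $j=r$ and $\eta=\phi_0$.

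For (iii), do the same over the union of $\mathcal S(\mathcal C)$ for all $P$-dimensional $\mathcal C$, and let $\widehat{\mathcal C}$ be the resulting signal subspace. To make it equivariant, apply the selection to the triangular factor in the QR decomposition of $Y$ with positive diagonal, and rotate back.

By (17), except with probability $C\rho^{-bs(K-2n)}$, the $s$th angle between $\widehat{\mathcal C}$ and the true subspace is less than $\phi_0/2$. Choose measurably any $\widehat\theta$ whose subspace has this property. By (3), at most $2s-2<r$ angles between $\mathcal A_{\widehat\theta}$ and $\mathcal A_\theta$ reach $\phi_0$. Therefore $\|\widehat\theta-\theta\|_\infty<\delta$. □
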